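\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\bK}{\mathbf K}
\newcommand{\ball}{\mathsf B}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\law}{\operatorname{law}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\setlist{leftmargin=1.8em,itemsep=1.5pt,topsep=2pt}

\title{Kernel Heads on Learned Representations: A Transport Law for
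Same-Sample Selection and the Critical Dimension of Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When hidden features and a kernel predictor are trained on one sample, the
generalization bound for fixed features is no longer valid. We determine the
missing term, up to logarithmic factors, as a function of the distribution of
the trained features. The result covers L\'evy--Brownian, Laplace, Gaussian and
other radial heads with a learned covariance of bounded trace, on any backbone
whose linear probes have Rademacher complexity at most $\rho=\sqrt{\kappa/n}$.
The missing term is the largest change in the kernel mean embedding that results
from moving the features a Wasserstein distance $\rho$. It contains no width or
dimension, can be evaluated on the training features, and is necessary at every
feature distribution. For Brownian heads it is equivalent to a Coulomb energy
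that is computable by concave maximization. A phase transition follows: for
features of intrinsic dimension $\alpha$, the worst-case minimax excess risk is
$\rho^{(1+\alpha)/2}$ if $\alpha<1$ and $\rho$ if $\alpha\ge1$, up to
logarithms. Above dimension two, every radial head has the rate of a linear probe.
\end{abstract}

\section{Introduction and Related Work}

Deep kernel machines, kernel methods with a learned metric, and networks that end
in a kernel layer all compute $f=g\circ z$. Here $z\colon\mathcal X\to\R^m$ is a
representation, and the head $g$ lies in a ball of a reproducing kernel Hilbert
space (RKHS). If $z$ is chosen before the data are seen, the trace of the kernel
matrix controls the generalization gap. Usually, however, $z$ is fitted to the
same $n$ examples as $g$, and the trace then certifies nothing.

\citet{MM} studied this problem for Brownian heads. They identified the
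fixed-representation complexity with an \emph{activation mass} $M$ and bounded
the cost of selection by the threshold traces of the whole candidate family. For
ReLU networks this gives a parameter count. They left open how to localize the
cost at the trained representation and how to treat a covariance learned from
the same data. Their results also do not reach other kernels or minimax risk.

We ask which property of the trained features determines the cost of having
selected them. Suppose the linear probes of the backbone class have Rademacher
complexity at most $\rho=\sqrt{\kappa/n}$. Let $\mu$ be the distribution of the
trained features and $\Phi$ the feature map of a radial kernel. Up to
logarithmic factors, the answer is
\begin{equation}
 \text{generalization gap}\ \lesssim\ \sqrt{\frac{M(\mu)}n}
 +\sup_{W_2(\mu,\mu')\le\rho}\Norm{\int\Phi\,\dd(\mu'-\mu)},
 \label{eq:law}
\end{equation}
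and the second term is necessary for every $\mu$. Training the representation
costs as much as an adversary who may move the features by $\rho$ in mean
square. Against a rough kernel, this adversary is strong when many features
nearly coincide and weak when they are spread out. Brownian heads can therefore
exceed the linear-probe rate only through collapse of the features, and
\eqref{eq:law} says how much collapse is needed.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:law} as a population bound that holds simultaneously
for all representations, and hence for every training algorithm. It holds with
either the empirical or the population feature distribution, and its constants
depend neither on the kernel nor on any dimension; see Theorem~\ref{thm:main}.
\item We show that the transport term is attained for every radial kernel and
every feature distribution; see Theorem~\ref{thm:lower}.
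\item For Brownian heads we evaluate this term, within absolute constants, by a
concave Coulomb program; see Theorem~\ref{thm:coulomb}.
\item We determine the minimax rate as a function of intrinsic dimension. The
critical dimension is $2-2H$ for fractional Brownian heads of index $H$, and one
estimator adapts to all dimensions; see Theorem~\ref{thm:minimax}.
\item For deep ReLU networks with a learned Brownian covariance, we obtain a
width-free bound of order $n^{-1/2}$, up to logarithms, whenever the trained
features have bounded Coulomb potential; see Corollary~\ref{cor:relu}.
\end{itemize}

\paragraph{Related work.}
\textbf{Brownian and learned kernels.}
The closest work is \citet{MM}. For mixtures of scalar Brownian heads on linear
features, \citet{FB} prove a dimension-free bound of order $n^{-1/6}$.
\citet{BKL} treat selection from a finite dictionary of Brownian ladders, and
\citet{YC} bound kernel selection by the entropy of a prescribed family. These
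bounds do not improve when the selected features are well separated.

\noindent\textbf{Chain rules.}
The chain rule of \citet{Maurer} needs a Lipschitz head and a vector-valued
Gaussian average of the representation class. Brownian and Laplace heads are not
Lipschitz. Moreover, \citet{MS} show that a general Lipschitz head on a
Frobenius-bounded update of a reference matrix admits no dimension-free bound.
Thus \eqref{eq:law} does not extend to arbitrary heads.

\noindent\textbf{Robustness and transport.}
All-layer margins \citep{WeiMa} control generalization by perturbing hidden
states, using covering numbers for every layer. \citet{Gao} justifies
Wasserstein balls of radius of order $n^{-1/2}$ under a transport inequality for
the data, and \citet{MZ} bound the Wasserstein radius of selected projections of
Gaussian data. Bounded densities of scalar features enter the uniform
distribution-function estimates of \citet{BM}. Theorem~\ref{thm:main} assumes
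nothing about the data distribution.

\noindent\textbf{Proof tools.}
We chain random quadratic forms in the spirit of \citet{KMR}, with the truncated
deviation inequality of \citet{DMS} and the passage from Rademacher complexity to
uniform covers used by \citet{SST}. The double-sample argument follows the
pattern of \citet{STBWA} and uses perceptron compression \citep{Novikoff,LW}. Our
dimension reduction uses the product-of-cosines feature map known from tensor
network models \citep{SS}.

\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\ball(u,t)$ be a closed Euclidean ball, and let
$W_2$ be the quadratic Wasserstein distance. The $\eps_i$ are independent uniform
signs, and $\Rad_S(\mathcal G)=|S|^{-1}\E\sup_{f\in\mathcal G}\sum_i\eps_if(x_i)$.
For a confidence level $\delta\in(0,1)$ put $\Lambda=\log(64n/\delta)>4$. We
write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le\Lambda^cb$. The
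constants $c,C$ are universal unless stated otherwise and may change between
lines. We make the usual measurability assumptions for suprema.

\section{Radial Geometry and the Transport Modulus}

We first define the heads and the quantity in \eqref{eq:law}, and then evaluate
it. Let $\tau$ be a nonzero measure on $(0,\infty)$ with
$\int\min\{1,s^{-2}\}\,\tau(\dd s)<\infty$, and set
\[
 \psi(t)=\int\bigl(1-e^{-t^2/(2s^2)}\bigr)\tau(\dd s),\qquad
 K(u,v)=\frac{\psi(\norm u)+\psi(\norm v)-\psi(\norm{u-v})}2 .
\]
This kernel is positive definite on $\bigcup_m\R^m$. Its feature map satisfies
$\Phi(0)=0$ and $\norm{\Phi(u)-\Phi(v)}^2=\psi(\norm{u-v})$. A \emph{radial head}
is a function $g$ in its RKHS, and $\norm g$ denotes the RKHS norm. Apart from a
multiple of $t^2$, which gives linear heads, these $\psi$ are all the continuous
radial geometries valid in every dimension \citep{Schoenberg}.

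The L\'evy--Brownian head has $\psi(t)=t$ and $\tau(\dd s)=\sqrt{2/\pi}\,\dd s$.
The fractional Brownian head of index $H\in(0,1)$ has $\psi(t)=t^{2H}$ and
$\tau(\dd s)\propto s^{2H-1}\dd s$. Gaussian, Laplace and Mat\'ern heads, anchored
by subtracting $g(0)$, correspond to finite measures $\tau$.

Write $k_s(u,v)=e^{-\norm{u-v}^2/(2s^2)}$, with feature map $\phi_s$, and
$\norm\sigma_s^2=\iint k_s\,\dd\sigma\,\dd\sigma$. The map
$u\mapsto2^{-1/2}(\phi_s(u)-\phi_s(0))_{s>0}$ realizes $\Phi$ in a direct
integral over $\tau$. Hence
\begin{equation}
 \Norm{\int\Phi\,\dd\sigma}^2=\frac12\int\norm\sigma_s^2\,\tau(\dd s)
 \qquad\text{when $\sigma$ has total mass zero.}
 \label{eq:mixture}
\end{equation}
For a probability measure $\mu$ on $\R^m$, define the \emph{activation mass} and
the \emph{transport modulus}
\[
 M(\mu)=\int\psi(\norm u)\,\mu(\dd u),\qquad
 \omega(\mu,\rho)=\sup\Bigl\{\norm{\E[\Phi(V)-\Phi(U)]}:
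 U\sim\mu,\ \E\norm{V-U}^2\le\rho^2\Bigr\}.
\]
Here $V$ may take values in any $\R^{m'}\supseteq\R^m$. Since
$x\mapsto\psi(\sqrt x)$ is concave, $\omega(\mu,\rho)^2\le\psi(\rho)$. Equality
holds when $\mu$ is a point mass.

\begin{proposition}[Elementary transports]\label{prop:basic}
Let $\mu,\mu'$ be probability measures on $\R^m$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le\sigma\le\mu$ has mass $p>0$, then
$\omega(\mu,\rho)^2\ge\int\bigl(1-e^{-\rho^2/(2ps^2)}\bigr)\norm\sigma_s^2\,\tau(\dd s)$.
\item If $W_2(\mu,\mu')\le\rho'$, then $\omega(\mu',\rho)\le2\omega(\mu,\rho+\rho')$.
\item For $n\ge1$, $\psi(\sqrt n\rho)\le6M(\mu)+30n\,\omega(\mu,\rho)^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:basic}. For the Brownian kernel, the supremum
over transport plans has an explicit equivalent. Define
\[
 \mathcal C(\mu,\rho)=\sup_{\xi\ge0,\ \int\xi^2\dd\mu\le\rho^2}
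 \iint\frac{\xi(u)\xi(v)\,\mu(\dd u)\mu(\dd v)}{\norm{u-v}+\xi(u)+\xi(v)},
 \qquad
 \cV_\rho(\mu)=\sup_{u\in\operatorname{supp}\mu}\int\frac{\mu(\dd v)}{\norm{u-v}+\rho},
\]
with $0/0=0$. The second quantity is the truncated Coulomb potential.

\begin{theorem}[Coulomb characterization for Brownian heads]\label{thm:coulomb}
If $\psi(t)=t$, then in every dimension
\[
 \tfrac14\,\mathcal C(\mu,\rho)\le\omega(\mu,\rho)^2\le6\,\mathcal C(\mu,\rho)
 \le24\rho^2\,\cV_\rho(\mu).
\]
The objective defining $\mathcal C$ is concave in $\xi^2$.
\end{theorem}

For an empirical measure, $\mathcal C$ is therefore a concave maximization over a
simplex whose only inputs are the pairwise distances. The proof is in
Appendix~\ref{app:coulomb}. The next result, proved in Appendix~\ref{app:spread},
relates the modulus to intrinsic dimension.

\begin{proposition}[Modulus of a spread measure]\label{prop:spread}
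Let $0<\rho\le1$ and $\alpha,\beta\ge0$. Suppose
$\mu(\ball(u,t))\le Qt^\alpha+\beta$ for all $u$ and all $t\ge\rho$. The
following hold with constants depending only on $Q,\alpha,H$.
\begin{enumerate}[label=(\alph*)]
\item If $\psi(t)=t^{2H}$, then
\[
 \omega(\mu,\rho)^2\lesssim\beta\psi(\rho)+
 \begin{cases}\rho^{2H+\alpha},&\alpha<2-2H,\\
 \rho^2\log(e/\rho),&\alpha=2-2H,\\ \rho^2,&\alpha>2-2H.\end{cases}
\]
\item If $\alpha>2$, then
$\omega(\mu,\rho)^2\lesssim\beta\psi(\rho)+\psi(1)\rho^2$ for every radial head.
\end{enumerate}
\end{proposition}

For Gaussian heads, part (b) is uniform in the bandwidth, although their
Lipschitz constant diverges as the bandwidth shrinks.

\section{Same-Sample Selection as Transport}

Fix a reference representation $z^0\colon\mathcal X\to\R^m$ and a class
$\mathcal B$ of backbones $h\colon\mathcal X\to\R^{m_0}$, both independent of the
sample. The candidate family and its linear probes are
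\[
 \cZ=\{z^0+Wh:\ h\in\mathcal B,\ \norm W_F\le1\},\qquad
 \cU=\{\langle w,h(\cdot)\rangle:\ h\in\mathcal B,\ \norm w\le1\}.
\]
We say that $\cZ$ has \emph{capacity} $\kappa>0$ if
$\Rad_T(\cU)\le\sqrt{\kappa/|T|}$ for every sample $T$ of at most $2n$ points. We
put $\rho=\sqrt{\kappa/n}$. One-point samples give
$\norm{z(x)-z^0(x)}\le\sqrt\kappa$.

A nonzero $z^0$ describes fine-tuning. The choice $z^0=0$, $W=\Sigma^{1/2}$
describes end-to-end training with a learned covariance of trace at most one.
Other trace bounds are absorbed into $\kappa$ by rescaling $h$.

Let $S=((X_i,Y_i))_{i\le n}$ be i.i.d., and let
$\ell\colon\mathcal Y\times\R\to[0,1]$ be $L_\ell$-Lipschitz in its second
argument. Write $R$ and $\widehat R$ for the population and empirical risks,
$\mu_z$ for the law of $z(X)$, and $\widehat\mu_z$ for the empirical measure of
$z(X_1),\dots,z(X_n)$.

\begin{theorem}[Transport law]\label{thm:main}
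Let $\cZ$ have capacity $\kappa$, and fix a radial geometry and $B>0$.
\begin{enumerate}[label=(\alph*)]
\item For every sample $S$ and every nonempty $\cZ'\subseteq\cZ$, possibly
depending on $S$,
\[
 \Rad_S\{g\circ z:z\in\cZ',\ \norm g\le B\}\lessapprox
 B\sup_{z\in\cZ'}\Bigl[\sqrt{M(\widehat\mu_z)/n}+\omega(\widehat\mu_z,\rho)\Bigr].
\]
\item With probability at least $1-\delta$, simultaneously for all $z\in\cZ$, all
$\norm g\le B$, and both $\mu=\widehat\mu_z$ and $\mu=\mu_z$,
\begin{equation}
 |R(g\circ z)-\widehat R(g\circ z)|\le
 \Lambda^c\Bigl[L_\ell B\Bigl(\sqrt{M(\mu)/n}+\omega(\mu,\Lambda^c\rho)\Bigr)+n^{-1/2}\Bigr].
 \label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

With $\mu=\widehat\mu_z$, the bound uses only $\kappa$ and the geometry of the
trained features. The geometry of the unselected candidates plays no role.

\paragraph{From selection to transport.}
The proof, in Appendices~\ref{app:tools}--\ref{app:population}, has three parts.
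First, each Gaussian kernel in \eqref{eq:mixture} is written as an exact average
of kernels that depend on $O(\Lambda^3)$ linear probes and keep its spatial
decay. A single random Fourier feature would remove the dimension but lose the
decay. Second, chaining bounds the selection cost by the energy of clusters of
features, and shifting such a cluster in a new direction is an admissible
transport. Third, each cluster of a double sample is described by few centers.
This shows that a cluster of unseen features either is present among the training
features or can be built from them by a cheap transport.

\paragraph{Sharpness at every feature distribution.}
The next result shows that the transport term is needed for each $\mu$, and not
only in a worst case.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix a radial geometry, a probability measure $\mu$ on $\R^m$, and $n,\kappa$. Let
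$\ell(y,t)=\min\{1,L_\ell|y-t|\}$, where $L_\ell B\,\psi(\sqrt\kappa)^{1/2}\le1$.
There are a data distribution, a family of capacity $\kappa$, a head with
$\norm g\le B$, and a selection rule $S\mapsto\widehat z$ such that, with
probability at least $1/2$,
\[
 \widehat R(g\circ\widehat z)=0,\qquad
 R(g\circ\widehat z)\ge L_\ell B\Bigl[\omega(\mu,\rho/\sqrt2)-\psi(\sqrt\kappa)^{1/2}/n\Bigr].
\]
One can arrange either that $\mu_{\widehat z}=\mu$, or that on this event the
trained features coincide with an i.i.d.\ sample from $\mu$.
\end{theorem}

By Proposition~\ref{prop:basic}(c), the subtracted term is smaller than the right
side of \eqref{eq:law} by a factor of order $\sqrt n$. The first alternative
matches \eqref{eq:main} at $\mu=\mu_z$. The second shows that inspecting the
training features cannot remove the transport term. The proof is in
Appendix~\ref{app:lower}. The activation-mass term is already present for a fixed
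representation \citep[Theorem 2.2]{MM}.

\paragraph{The critical dimension.}
Call $z$ \emph{$(\alpha,Q)$-spread} if $\mu_z$ is supported in $\ball(0,2)$ and
$\mu_z(\ball(u,t))\le Qt^\alpha$ for all $u$ and $t>0$.

\begin{theorem}[Minimax phase transition]\label{thm:minimax}
Let $\psi(t)=t^{2H}$, $B=L_\ell=1$, $1\le\kappa\le n$, $\alpha\ge0$, and
$\gamma=\min\{1,H+\alpha/2\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $\widehat f$ minimize, to accuracy $1/n$, the sum of
$\widehat R(g\circ z)$ and the right side of \eqref{eq:main} at
$\mu=\widehat\mu_z$. For each $(\alpha,Q)$-spread $z^*\in\cZ$ and
$\norm{g^*}\le1$, with probability at least $1-2\delta$,
\[
 R(\widehat f)\le R(g^*\circ z^*)+C_{Q,\alpha,H}\,\Lambda^c\rho^\gamma .
\]
\item Let $\ell(y,t)=\min\{1,|y-t|\}$. There are $Q=Q(\alpha)$ and a family of
capacity $\kappa$ such that every learning algorithm has expected risk at least
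$c_{\alpha,H}\,\rho^\gamma$ under some distribution for which a unit-norm head on
an $(\alpha,Q)$-spread member has risk zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. For Brownian heads and fixed
$\kappa$, the rate passes from $n^{-1/4}$ at complete collapse to $n^{-1/2}$ at
dimension one, and then stays there. The estimator does not know $\alpha$. Its
penalty makes features repel one another, so it gives a statistical reason for
uniformity regularizers such as that of \citet{WI}.

\paragraph{From probe capacity to ReLU networks.}
Any worst-case Rademacher bound for networks with a linear output can be used for
$\kappa$.

\begin{corollary}[Width-free ReLU specialization]\label{cor:relu}
Let $\mathcal B$ consist of the bias-free depth-$L$ ReLU representations on the
unit ball whose Frobenius norms have product at most $\Pi$. Let $\psi(t)=t$ and
$z=\Sigma^{1/2}h$ with $\operatorname{Tr}\Sigma\le1$. Put $\rho=\Pi\sqrt{8L/n}$.
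With probability at least $1-\delta$, for all $h$, $\Sigma$, $\norm g\le B$ and
$\mu\in\{\widehat\mu_z,\mu_z\}$,
\[
 |R(g\circ z)-\widehat R(g\circ z)|\lessapprox
 L_\ell B\sqrt{\frac{M(\mu)+L\,\Pi^2\,\cV_\rho(\mu)}n}+\frac1{\sqrt n}.
\]
Let $\lambda_1\ge\lambda_2>0$ be the two leading eigenvalues of $\Sigma$. If the
projection of $h(X)$ onto the corresponding eigenvectors has density at most $D$,
then $\cV_\rho(\mu_z)\le2\sqrt{\pi D}\,(\lambda_1\lambda_2)^{-1/4}$.
\end{corollary}

The last factor resembles the determinants in composition-operator bounds
\citep{Hashimoto}, but it involves only two eigenvalues and allows exact ReLU
layers and rank deficiency. See Appendix~\ref{app:relu}.

\section{Limitations and Conclusion}

For radial heads, the backbone class sets a transport budget, and the geometry of
the trained features sets the price of spending it. This gives a valid bound after
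training, a matching lower bound at each feature distribution, and a critical
dimension above which a rough head costs no more than a linear one.

The upper bounds lose powers of $\Lambda$, which we have not optimized, and
\eqref{eq:main} also inflates the radius. For Brownian heads this inflation can be
moved outside the modulus, because
$\mathcal C(\mu,t\rho)\le t^2\mathcal C(\mu,\rho)$ for $t\ge1$. Optimality is over
all families of a given probe capacity. A family with few parameters can be
cheaper, and the trace bounds of \citet{MM} may then be better. Finally, width
independence uses the trace constraint. An isotropic head on $m$ features has
$\operatorname{Tr}\Sigma=m$, which multiplies $\kappa$ by $m$.

\section*{AI Use Statement}
The results and text of this manuscript were produced by an AI system.

\section*{Reproducibility Statement}
The paper reports no experiments. Appendix~A proves every result.

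\appendix
\section*{Appendix Map}
Appendices~\ref{app:basic}--\ref{app:spread} evaluate the transport modulus.
Appendices~\ref{app:tools}--\ref{app:population} prove the transport law.
Appendices~\ref{app:lower}--\ref{app:relu} give the lower bounds and the
consequences.

\section{Proofs and Proof Tools}

We repeatedly use $\frac13\min\{1,x\}\le1-e^{-x/2}\le\min\{1,x\}$ for $x\ge0$.

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

(a) Translate $\sigma$ by $\xi=\rho/\sqrt p$ in a direction orthogonal to $\R^m$,
and leave $\mu-\sigma$ in place. The translate $\sigma'$ satisfies
$\norm{\sigma'-\sigma}_s^2=2(1-e^{-\xi^2/(2s^2)})\norm\sigma_s^2$. Now apply
\eqref{eq:mixture}.

(b) Glue a plan $(U',V)$ for $\mu'$ to an optimal coupling $(U,U')$ of $\mu$ and
$\mu'$. Both $U'$ and $V$ are within $\rho+\rho'$ of $U$ in $L^2$, and the
triangle inequality applies.

(c) Fix $s$. If $\mu\{\norm u>s\}\ge1/2$, then
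$\int(1-k_s(u,0))\mu(\dd u)\ge1/6$. Otherwise $\norm\mu_s^2\ge e^{-2}/4\ge1/30$.
Since $1-e^{-nx}\le n(1-e^{-x})$, in both cases
\[
 1-e^{-n\rho^2/(2s^2)}\le6\int(1-k_s(u,0))\,\mu(\dd u)
 +30n\bigl(1-e^{-\rho^2/(2s^2)}\bigr)\norm\mu_s^2 .
\]
Integrate against $\tau$ and use (a) with $\sigma=\mu$.\qed

\subsection{Proof of Theorem~\ref{thm:coulomb}}\label{app:coulomb}

Put $\Xi_d(\xi,\xi')=\xi\xi'/(d+\xi+\xi')$. With $t=\xi^2$ and $t'=\xi'^2$, this
equals $(d/\sqrt{tt'}+1/\sqrt t+1/\sqrt{t'})^{-1}$. The map
$x\mapsto(\sum_i1/x_i)^{-1}$ is increasing and concave, so $\Xi_d$ is increasing
and concave in $(t,t')$.

Let $\norm{u-u'}=d$, $\norm{v-u}=\xi$ and $\norm{v'-u'}=\xi'$. Then
\[
 \Delta:=\langle\Phi(v)-\Phi(u),\Phi(v')-\Phi(u')\rangle
 =\tfrac12\bigl(\norm{v-u'}+\norm{u-v'}-\norm{u-u'}-\norm{v-v'}\bigr).
\]
The triangle inequality gives $|\Delta|\le\min\{\xi,\xi'\}$, which is at most
$6\Xi_d$ if $d\le2(\xi+\xi')$. If $d>2(\xi+\xi')$, write $\Delta$ as a mixed
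second difference. The Hessian of the norm at $w$ has operator norm at most
$1/\norm w$, so $|\Delta|\le\frac12\xi\xi'/(d-\xi-\xi')\le\frac32\Xi_d$. Apply this
to two independent copies of a plan $(U,V)$. Jensen's inequality, with
$\xi(u)^2=\E[\norm{V-U}^2\mid U=u]$, gives $\omega^2\le6\mathcal C$.

Conversely, take $V=U+\xi(U)e_{m+1}$. For $\xi\ge\xi'$,
\[
 2\Delta\ge\sqrt{d^2+\xi^2}-\sqrt{d^2+(\xi-\xi')^2}
 \ge\frac{2\xi\xi'-\xi'^2}{2(d+\xi)}\ge\frac{\Xi_d}2 .
\]
Hence $\omega^2\ge\mathcal C/4$. Finally, monotonicity gives
\[
 \Xi_d(\xi,\xi')\le\frac{(\xi+\rho)(\xi'+\rho)}{d+\rho}
 \le\frac{(\xi+\rho)^2+(\xi'+\rho)^2}{2(d+\rho)},
\]
and $\int(\xi+\rho)^2\dd\mu\le4\rho^2$. Thus $\mathcal C\le4\rho^2\cV_\rho$.\qed

\subsection{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

Fix a plan $(U,V)$ and a scale $s$. Let $\xi=\norm{V-U}$,
$D=\phi_s(V)-\phi_s(U)$ and $t_j=2^j(s+\rho)$. Partition the probability space
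into $E_0=\{\xi\le t_0\}$ and $E_j=\{t_{j-1}<\xi\le t_j\}$ for $j\ge1$. If two
independent copies both fall in $E_j$, then
\begin{equation}
 |\langle D,D'\rangle|\lesssim
 \frac{(\xi+\rho)(\xi'+\rho)}{t_j^2}\,e^{-c\norm{U-U'}^2/t_j^2}.
 \label{eq:increment}
\end{equation}
Indeed, the segments $[U,V]$ and $[U',V']$ are at distance at least
$\norm{U-U'}-2t_j$, and $s\le t_j$. If $j\ge1$ or $s\le\rho$, the prefactor is at
least $1/4$, and we bound the four kernel values separately. Otherwise
$s\ge t_0/2$, and we use that the Hessian of $k_s(\cdot,0)$ at $w$ has norm
$\lesssim s^{-2}e^{-\norm w^2/(4s^2)}$.

Summing over shells gives
$\int e^{-c\norm{u-v}^2/t^2}\mu(\dd v)\lesssim\min\{1,t^\alpha\}+\beta$ for
$t\ge\rho$. With $2ab\le a^2+b^2$, \eqref{eq:increment} yields
$\norm{\E D\mathbf 1_{E_j}}^2\lesssim\rho^2t_j^{-2}(\min\{1,t_j^\alpha\}+\beta)$.
Therefore
\[
 \norm{\law V-\mu}_s\lesssim\frac{\rho\sqrt\beta}{s+\rho}
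 +\rho\sum_{j\ge0}\frac{\min\{1,t_j^{\alpha/2}\}}{t_j}.
\]
By \eqref{eq:mixture}, the first term contributes $\lesssim\beta\psi(\rho)$ to
$\omega^2$. If $\alpha>2$, the sum is $\lesssim\min\{1,1/s\}$, which proves (b).
For (a) we may assume $\alpha<2$, since the hypothesis persists when $\alpha$ is
decreased and $Q$ is replaced by $\max\{Q,1\}$. The sum is then at most a constant
times its first term, and it contributes
\[
 \lesssim\rho^2\int_0^\infty\frac{\min\{1,(s+\rho)^\alpha\}}{(s+\rho)^2}\,s^{2H-1}\,\dd s .
\]
Splitting this integral at $\rho$ and at $1$ gives the three cases.\qed

\subsection{A deviation inequality and a sketch of the Gaussian kernel}\label{app:tools}

The first tool is a form of the inequality of \citet{DMS}.

\begin{lemma}[Truncated deviation]\label{lem:deviation}
For vectors $v_1,\dots,v_N$ in a Hilbert space and $u>0$, with probability at
least $1-2e^{-u}$,
\[
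 \Norm{\sum_i\eps_iv_i}\le\Bigl(2\sum_i\norm{v_i}^2\Bigr)^{1/2}
 +\sup\Bigl\{\Norm{\sum_ia_iv_i}:\norm a_\infty\le2,\ \norm a_2^2\le8u\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $A\subseteq\{-1,1\}^N$ be the set on which the left side is at most the first
term. Markov's inequality gives $\mathbb P(A)\ge1/2$, and the same norm bound
holds on $\operatorname{conv}A$. Talagrand's inequality \citep[Theorem 1.3]{LT}
states that
$\E\exp(\operatorname{dist}(\eps,\operatorname{conv}A)^2/8)\le1/\mathbb P(A)$.
Take $a$ to be $\eps$ minus its nearest point in $\operatorname{conv}A$.
\end{proof}

Fix inputs $x_1,\dots,x_N$ with $N\le2n$, and write $z_i=z(x_i)$. Let
$q=\lceil C_0\Lambda^3\rceil$ with $C_0$ a large universal constant. Let $G$ be a
$q\times m$ matrix with independent $\mathcal N(0,1/q)$ entries, and put
$Gz=(Gz_i)_{i\le N}$. Equip $(\R^q)^N$ with the norm $\max_i\norm{y_i}_1$, and
define
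\[
 \mathcal Y_G=\Bigl\{\bigl(Gz^0_i+(u_1(x_i),\dots,u_q(x_i))\bigr)_{i\le N}:u_l\in\cU\Bigr\},
 \qquad \chi(y)=\exp\Bigl(-\frac12\sum_{l\le q}\sin^2y_l\Bigr).
\]

\begin{lemma}[Sketch]\label{lem:sketch}
There is $\Gamma\lessapprox\kappa$, independent of $G$, such that $\mathcal Y_G$
lies within distance $\sqrt\Gamma$ of $Gz^0$ and has an $\eta$-net of size at most
$e^{\Gamma/\eta^2}$ for every $\eta>0$. For each $z\in\cZ$ and $s>0$, the
following hold for all $i,j$ with probability at least $1-e^{-4\Lambda}$:
\begin{enumerate}[label=(\roman*)]
\item $Gz\in\mathcal Y_G$;
\item $(1-1/\Lambda)\norm{z_i-z_j}\le\norm{G(z_i-z_j)}\le(1+1/\Lambda)\norm{z_i-z_j}$;
\item $\chi(G(z_i-z_j)/s)\le3k_s(z_i,z_j)+1/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\cU$ shatters $d$ of the points with margin $\eta/4$, its Rademacher
complexity on them is at least $\eta/4$. Hence its fat-shattering dimension on
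these points at that scale satisfies $d\le16\kappa/\eta^2$. By \citet{ABCH}, a
class with values in $[-\sqrt\kappa,\sqrt\kappa]$ then has, for
$\eta\le\sqrt\kappa$, a uniform $\eta$-net on $N$ points of log-cardinality
$\lesssim(1+d)\log^2(CN\sqrt\kappa/\eta)$. This is
$\lesssim\kappa\Lambda^2/\eta^2$ for $\eta\ge\sqrt\kappa/n$. A grid gives the same
bound for smaller $\eta$, and $\{0\}$ is a net for $\eta\ge\sqrt\kappa$. Covering
each of the $q$ coordinates to accuracy $\eta/q$ gives the first claim with
$\Gamma=Cq^3\Lambda^2\kappa$.

Write $z=z^0+Wh$ and let $G_l$ be the rows of $G$. Since $\norm W_F\le1$,
convexity gives $\E\exp(q\norm{W^\top G_l}^2/4)\le\sqrt2$. Thus
$\mathbb P(\norm{W^\top G_l}>1)\le\sqrt2e^{-q/4}$, which handles (i). For each
pair, the chi-square tail bound shows that (ii) fails with probability at most
$2e^{-q/(8\Lambda^2)}$.

For (iii), put $d=\norm{z_i-z_j}/s$ and write $\chi=e^{-Z/2}$. Here
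$Z=\sum_lZ_l$ and $Z_l=\sin^2(d\zeta_l/\sqrt q)$, with independent standard normal
$\zeta_l$. We have
\[
 \E Z=\tfrac q2\bigl(1-e^{-2d^2/q}\bigr)\ge\min\{d^2,100\Lambda\}-1,\qquad
 \sum_l\E Z_l^2\le\min\{3d^4/q,\ \E Z\}.
\]
Independent nonnegative summands satisfy
$\mathbb P(Z\le\E Z-u)\le\exp(-u^2/(2\sum_l\E Z_l^2))$. If $d^2\le100\Lambda$,
take $u=1$ to get $Z\ge d^2-2$. Otherwise take $u=\E Z/2$ to get $Z\ge2\log n$.
Either conclusion fails with probability at most $e^{-10\Lambda}$. A union bound
over rows and pairs finishes the proof.
\end{proof}

Define the unit vectors $\Psi(y)=\bigotimes_{l\le q}(\cos y_l,\sin y_l)$. Then
$\langle\Psi(y),\Psi(y')\rangle=P(y-y')$ with $P(y)=\prod_l\cos y_l$, and
independence of the rows gives the exact identity
\begin{equation}
 \E_G\langle\Psi(Gu/s),\Psi(Gv/s)\rangle=k_s(u,v).\label{eq:exact}
\end{equation}
We also have
\begin{equation}
 |P|\le\chi,\quad|\partial_l\partial_{l'}P|\le e\chi,\quad
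 \chi(y')\le e^{\norm{y-y'}_1/2}\chi(y),\quad
 \norm{\Psi(y)-\Psi(y')}\le\norm{y-y'}_1 .
 \label{eq:psi}
\end{equation}
The first two bounds follow from $|\cos x|\le e^{-\sin^2x/2}$, since a second
derivative changes at most two factors. The third holds because $\sin^2$ is
$1$-Lipschitz. The last follows by changing one tensor factor at a time.

\subsection{Selection on fixed inputs and proof of Theorem~\ref{thm:main}(a)}\label{app:fixed}

Let $\nu_s=\kappa/s^2$ and $\bK_s=(k_s(z_i,z_j))_{i,j\le N}$. For nonempty
$A\subseteq[N]$, let $\cE_s(A)$ be the minimum of $\pi^\top\bK_s\pi$ over
probability vectors $\pi$ supported on $A$. It lies in $[1/|A|,1]$ and is
nondecreasing in $s$. Define
\[
 I(r,b)=\int_{[r,\infty)}\min\{b,\nu_s\}\,\tau(\dd s),\qquad
 F(z)=\sup_{A,\ r>0}|A|\,\cE_r(A)\,I(r,|A|).
\]
For $b\ge1$ we have $I(r,b)\le3b\,\psi(\sqrt\kappa)$. If $0\le\sigma\le\mu$ has
mass $p$, then $\norm\sigma_s$ is nondecreasing in $s$, and
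Proposition~\ref{prop:basic}(a) gives
\begin{equation}
 n^2\omega(\mu,\rho)^2\ge\frac{n\norm\sigma_r^2}{3p}\,I(r,np).\label{eq:shift}
\end{equation}

\begin{proposition}[Cluster bound]\label{prop:cluster}
For every $t\ge0$,
\[
 \E_\eps\sup_{z\in\cZ:\,F(z)\le t}\Norm{\sum_{i\le N}\eps_i\bigl(\Phi(z_i)-\Phi(z_i^0)\bigr)}
 \lessapprox\sqrt{t+n\psi(\sqrt\kappa)} .
\]
\end{proposition}
\begin{proof}
Set
\[
 D_s(z)=\Norm{\sum_i\eps_i(\phi_s(z_i)-\phi_s(z_i^0))},\qquad
 \Theta_s(z)=\max\{a^\top\bK_sa:a\in[0,1]^N,\ \norm a_2^2\le\nu_s\}.
\]
We will prove
\begin{equation}
 \E_\eps\sup_{z\in\cZ}\bigl[D_s(z)^2-\Lambda^c\Theta_s(z)\bigr]_+\lessapprox n\min\{1,\nu_s\},
 \qquad \int\Theta_s(z)\,\tau(\dd s)\lessapprox F(z).
 \label{eq:two}
\end{equation}
Integrating the first estimate against $\tau$, and using the second and
\eqref{eq:mixture}, then proves the proposition.

\medskip\noindent\emph{Step 1: reduction to the sketch.}
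Fix $s$. By \eqref{eq:exact}, $D_s(z)^2=\E_GD_G(z)^2$, where
\[
 D_G(z)=\Norm{\sum_i\eps_i\bigl(\Psi(Gz_i/s)-\Psi(Gz_i^0/s)\bigr)}
 \le\sum_i\min\{2,\norm{G(z_i-z_i^0)}_1/s\}.
\]
The $L^4(G)$ norm of the right side is $\lessapprox n\min\{1,\sqrt{\nu_s}\}$. Call
$z$ \emph{good} for $G$ if (i) and (iii) of Lemma~\ref{lem:sketch} hold. By
Cauchy--Schwarz, the matrices for which $z$ is not good contribute
$\lessapprox\min\{1,\nu_s\}$ to $D_s(z)^2$, uniformly in $z$ and $\eps$. It
therefore suffices to prove the first estimate in \eqref{eq:two} for $D_G$, with
$G$ fixed and the supremum restricted to good $z$.

\medskip\noindent\emph{Step 2: chaining.}
Put $\Gamma_s=\Gamma/s^2$, $\eta_0=\min\{1,\sqrt{\Gamma_s}\}$, and
$\eta_j=2^{-j}\eta_0$ for $0\le j\le\lceil\log_2n\rceil$. Take $\eta_j$-nets of
$\mathcal Y_G/s$ of size at most $e^{\Gamma_s/\eta_j^2}$. If $\Gamma_s<1$, let the
net at level zero be $\{Gz^0/s\}$. For good $z$, put $y=Gz/s$ and let $y^j$ be its
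approximant at level $j$. Define
\[
 v_i^j=\Psi(y_i^j)-\Psi(y_i^{j-1})\quad(j\ge1),\qquad
 v_i^0=\mathbf 1_{\{\Gamma_s\ge1\}}\Psi(y_i^0).
\]
The last approximant has total error at most $2\eta_0$, so
\begin{equation}
 D_G(z)\le\sum_j\Norm{\sum_i\eps_iv_i^j}+2\eta_0
 +\mathbf 1_{\{\Gamma_s\ge1\}}\Norm{\sum_i\eps_i\Psi(Gz_i^0/s)}.
 \label{eq:chain}
\end{equation}
The last term does not depend on $z$ and has second moment at most $N\eta_0^2$.

All approximants lie within distance one of $y$, and consecutive ones are within
$3\eta_j$ of each other. For $j\ge1$, $\langle v_i^j,v_{i'}^j\rangle$ is a mixed
second difference of $P$. Thus \eqref{eq:psi} and (iii) give, at every level,
\begin{equation}
 \norm{v_i^j}\le3\eta_j,\qquad
 |\langle v_i^j,v_{i'}^j\rangle|\lesssim\eta_j^2\chi(y_i-y_{i'})
 \lesssim\eta_j^2\bigl(k_s(z_i,z_{i'})+1/n\bigr).
 \label{eq:link}
\end{equation}
At level $j$ there are at most $e^{2\Gamma_s/\eta_j^2}$ systems $(v_i^j)_i$. Apply
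Lemma~\ref{lem:deviation} to each of them with $u=2\Gamma_s/\eta_j^2+4\Lambda$.
Since $\eta_j^2\le\Gamma_s$, we have $u\le6\Lambda\Gamma_s/\eta_j^2$. All the
conclusions hold together with probability at least $1-1/n$.

For $a$ as in that lemma, put $w_i=\eta_j|a_i|$. Then $\norm w_\infty\le2$ and
$\norm w_2^2\le48\Lambda\Gamma_s\lessapprox\nu_s$. Also
$n^{-1}(\sum_iw_i)^2\le2\norm w_2^2\le2w^\top\bK_sw$. By \eqref{eq:link},
\[
 \Norm{\sum_ia_iv_i^j}^2\lesssim w^\top\bK_sw\lessapprox\Theta_s(z).
\]
On the event above, the first sum in \eqref{eq:chain} is therefore
$\lessapprox\eta_0\sqrt n+\sqrt{\Theta_s(z)}$ for all good $z$. Off this event we
use $D_G(z)\le2N\eta_0$, which contributes $\lesssim n\eta_0^2$ to the
expectation. Since $\eta_0^2\lessapprox\min\{1,\nu_s\}$, the first estimate in
\eqref{eq:two} follows.

\medskip\noindent\emph{Step 3: from weights to clusters.}
Let $\theta_s=\max_A|A|\,\cE_s(A)\min\{|A|,\nu_s\}$. If $a$ attains $\Theta_s(z)$,
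then $\sqrt{\Theta_s(z)}=\sum_ia_if(z_i)$ for a nonnegative $f$ of unit norm in the
RKHS of $k_s$. Order the indices so that $f(z_l)$ decreases. Cauchy--Schwarz gives
$\cE_s([l])\ge f(z_l)^2$. Hence
$f(z_l)\le\sqrt{\theta_s}\,(l^{-1}+(l\nu_s)^{-1/2})$. Summing against $a$, with
$\norm a_\infty\le1$ and $\norm a_2^2\le\nu_s$, gives
$\Theta_s(z)\le4\Lambda^2\theta_s$.

For powers of two $b\in[1,N]$ and $\beta\in[1/(2N),1]$, let $S_{b,\beta}$ be the
set of scales $s$ at which some $A$ has $|A|\ge b$ and $\cE_s(A)\ge\beta$. This
set is empty or a half-line. For each $r\in S_{b,\beta}$ we have
$b\beta I(r,b)\le F(z)$, so monotone convergence gives
$b\beta\int_{S_{b,\beta}}\min\{b,\nu_s\}\tau(\dd s)\le F(z)$. Finally,
\[
 \theta_s\le8\sum_{b,\beta}b\beta\min\{b,\nu_s\}\mathbf 1_{S_{b,\beta}}(s),
\]
and the sum has $O(\Lambda^2)$ terms. This proves the second estimate in
\eqref{eq:two}.
\end{proof}

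\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $N=n$. Applying \eqref{eq:shift} to the part of $\widehat\mu_z$ indexed by $A$
gives $F(z)\le3n^2\omega(\widehat\mu_z,\rho)^2$. By duality, the complexity equals
$(B/n)\E\sup_{z\in\cZ'}\norm{\sum_i\eps_i\Phi(z_i)}$. The reference term satisfies
$\E\norm{\sum_i\eps_i\Phi(z_i^0)}^2=\sum_i\psi(\norm{z_i^0})$. The triangle
inequality in the RKHS gives, for every $z\in\cZ$ and every $x$,
\begin{equation}
 \psi(\norm{z^0(x)})\le2\psi(\norm{z(x)})+2\psi(\sqrt\kappa).\label{eq:mass}
\end{equation}
Now apply Proposition~\ref{prop:cluster}, and absorb $\psi(\sqrt\kappa)$ by
Proposition~\ref{prop:basic}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:population}

Let $S'$ be an independent ghost sample, with empirical risk $\widehat R'$. Pair
the $i$th points of $S$ and $S'$. Given the unordered pairs, independent uniform
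signs decide which member of each pair is the training point. The quantities of
Appendix~\ref{app:fixed} are now computed on the $N=2n$ pooled points, so they do
not depend on these signs. For integers $b$ with
$b_0:=\lceil400\Lambda\rceil\le b\le2n$, put
\[
 J_b=\lfloor b/(400\Lambda)\rfloor,\qquad \eta_b=10\sqrt{\Gamma/b}.
\]
There are at most $(2n+1)^{J_b}\le e^{b/400}$ index sets of size at most $J_b$. We
call them \emph{center sets}. If $b_0>2n$, then \eqref{eq:main} is trivial, so
assume $b_0\le2n$.

\medskip\noindent\emph{Step 1: balanced sets.}
Call a set $T$ of pooled indices \emph{balanced} if it contains at least $|T|/4$
training indices and at least $|T|/4$ ghost indices. By Hoeffding's inequality, a
fixed $T$ is unbalanced with probability at most $2e^{-|T|/8}$.

Fix $G$. For each $b$, take an $\eta_b$-net of $\mathcal Y_G$ of size at most
$e^{b/100}$. For a net point $y$, a center set $C$ and $r'>0$, define
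\begin{equation}
 T(y,C,r')=\Bigl\{i:\sum_{l\in C}
 \exp\Bigl(-\frac{(\norm{y_i-y_l}_2-2\eta_b)_+^2}{2r'^2}\Bigr)\ge1\Bigr\}.
 \label{eq:test}
\end{equation}
These sets increase with $r'$, so there are at most $e^{b/100+b/200}$ of them for
each $b$. Keep those of size at least $b$. Add the set $T_b$ of the $b$ indices
with the largest values of $\psi(\norm{z_i^0})$, breaking ties in a fixed order.
Summing over $b\ge b_0$, all these sets are balanced except with probability
$e^{-4\Lambda}$.

By Fubini's theorem and Markov's inequality, the signs therefore have the
following property with probability at least $1-2e^{-4\Lambda}$: the matrices $G$
whose sets are all balanced have probability at least $1/2$. In that case
\emph{every} $z\in\cZ$ has such a $G$ that also satisfies (i) and (ii) of
Lemma~\ref{lem:sketch}.

\medskip\noindent\emph{Step 2: deviation between the two samples.}
Discard the pairs that meet $T_{b_0}$. This changes $\widehat R-\widehat R'$ by at
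most $b_0/n$. Let $m^0$ be the sum of $\psi(\norm{z_i^0})$ over the remaining
points. Every superlevel set of $\psi(\norm{z_i^0})$ that contains a remaining
point is some $T_b$. On the event of Step 1, integration over levels shows that
$m^0$ is at most four times the corresponding sum over $S$, and at most four times
that over $S'$.

Since $F\le12n^2\psi(\sqrt\kappa)$, the classes $\{z:F(z)\le t\}$ with
$t=2^jn\psi(\sqrt\kappa)$ and $j\ge0$ exhaust $\cZ$ after at most $2\Lambda$ steps.
For one class, the supremum of $|\widehat R-\widehat R'|$ over $z$ and $g$,
restricted to the remaining pairs, is the norm of a Rademacher sum. We bound its
mean by treating the two members of each pair separately, subtracting $\ell(y,0)$,
and applying the contraction principle \citep[Theorem 4.12]{LT} and
Proposition~\ref{prop:cluster}. Note that $F$ can only decrease on a subsample.
The mean is
\[
 \lessapprox n^{-1/2}+L_\ell B\,n^{-1}\sqrt{m^0+t}.
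\]
The Kahane--Khintchine inequality \citep[Chapter 4]{LT} bounds the $L^p$ norm of
such a sum by $C\sqrt p$ times its mean. Take $p=2\Lambda$ and a union bound over
the classes. We obtain an event $\mathcal G$ of probability at least $1-\delta/2$
on which the conclusion of Step 1 holds and, for all $z$ and $g$,
\begin{equation}
 |\widehat R-\widehat R'|(g\circ z)\lessapprox
 n^{-1/2}+\frac{L_\ell B}n\sqrt{m^0+F(z)+n\psi(\sqrt\kappa)} .
 \label{eq:swap}
\end{equation}

\medskip\noindent\emph{Step 3: a typical ghost sample.}
Condition on $S$ and fix $z$ and $g$. Let $c_1=e^{-26}/2$. A \emph{cluster region}
with center set $C$ is a set of one of the two forms
\[
 \Bigl\{u:\sum_{l\in C}k_r(u,z_l)\ge c_1\Bigr\},\qquad
 \bigcup_{l\in C}\ball(z_l,r),\qquad r>0.
\]
With conditional probability at least $1/2$, the ghost sample has the following
three properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
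\item $|\widehat R'-R|(g\circ z)\le2/\sqrt n$.
\item The sum of $\psi(\norm{z^0})$ over $S'$ is at most $8n\E\psi(\norm{z^0(X)})$.
\item For every $b$, each cluster region with at most $J_b$ centers that contains
at least $b/4$ ghost features has $\mu_z$-mass at least $b/(100n)$.
\end{enumerate}
By Chebyshev's and Markov's inequalities, (T1) and (T2) fail with probability at
most $1/16$ and $1/8$. For (T3), fix $b$, the center set and the form, and
condition on the centers. The regions increase with $r$, so the union of those
with mass less than $b/(100n)$ has mass at most $b/(100n)$. A violation puts at
least $b/4-J_b\ge b/5$ of the other ghost features in this union. By the binomial
tail bound, this has probability at most $(e/20)^{b/5}\le e^{-b/3}$. The sum over
all choices is less than $1/8$.

\medskip\noindent\emph{Step 4: pooled clusters yield transports.}
Assume $\mathcal G$ and (T3), and let $\mu\in\{\widehat\mu_z,\mu_z\}$. We claim that
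\begin{equation}
 F(z)\lessapprox n\psi(\sqrt\kappa)+n^2\omega(\mu,\Lambda^c\rho)^2.\label{eq:F}
\end{equation}
Fix $A$ and $r$, and put $b=|A|$ and $\cE=\cE_r(A)$. Start with $f=0$. While some
$i\in A$ has $f(z_i)<1$, add $k_r(\cdot,z_i)$ to $f$. After $J$ additions, the norm
of $f$ in the RKHS of $k_r$ satisfies $J^2\cE\le\norm f^2\le3J$. The procedure thus
stops with a set $C\subseteq A$ of $J$ indices such that
\[
 J\le3/\cE,\qquad \norm f^2\le3J,\qquad
 f=\sum_{l\in C}k_r(\cdot,z_l)\ge1\ \text{ on }\{z_i:i\in A\}.
\]
If $J>b/(400\Lambda)$, then $b\cE\le1200\Lambda$, and
$b\cE I(r,b)\lessapprox n\psi(\sqrt\kappa)$ as required. Otherwise $b\ge b_0$ and
$J\le J_b$.

In that case, choose $G$ for $z$ as in Step 1 and a net point $y$ within $\eta_b$
of $Gz$. Put $r'=(1+1/\Lambda)r$ and $T=T(y,C,r')$, and write
$x_{il}=(\norm{y_i-y_l}_2-2\eta_b)_+/r'$. By (ii),
\begin{equation}
 r\,x_{il}\le\norm{z_i-z_l}\le(1+4/\Lambda)(r\,x_{il}+4\eta_b).\label{eq:dist}
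\end{equation}
The first inequality gives $T\supseteq A$. Hence $T$ is balanced, and it contains
at least $b/4$ indices from each sample. For $i\in T$, the terms of \eqref{eq:test}
with $x_{il}>\sqrt{2\Lambda}$ total at most $Je^{-\Lambda}\le1/2$. The terms with
$x_{il}\le\sqrt{2\Lambda}$ therefore total at least $1/2$. There are two cases.

\emph{Case 1: $\eta_b\le r/\Lambda$.} For the latter terms, \eqref{eq:dist} gives
$\norm{z_i-z_l}^2/r^2\le x_{il}^2+52$. Thus $z_i\in\Omega:=\{f\ge c_1\}$ for every
$i\in T$.

\emph{Case 2: $\eta_b>r/\Lambda$.} At least one such term exists, and
\eqref{eq:dist} gives
$z_i\in\Omega:=\bigcup_{l\in C}\ball(z_l,\Lambda^3\eta_b)$ for every $i\in T$.

In both cases $\Omega$ is a cluster region, and $\mu(\Omega)\ge p:=b/(100n)$. For
$\widehat\mu_z$ this follows by counting training indices, and for $\mu_z$ it
follows from (T3). Choose $\sigma\le\mu$ of mass $p$ carried by $\Omega$.

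In Case 1, Cauchy--Schwarz gives $\norm\sigma_r^2\ge c_1^2p^2/(3J)$, and we apply
\eqref{eq:shift}. In Case 2, move each point of $\sigma$ to its nearest center. The
mean squared cost is at most $p\Lambda^6\eta_b^2=\Lambda^6\Gamma/n\lessapprox\rho^2$.
The image $\sigma'$ has at most $J$ atoms, so $\norm{\sigma'}_r^2\ge p^2/J$. We
apply \eqref{eq:shift} to $\mu-\sigma+\sigma'$, followed by
Proposition~\ref{prop:basic}(b). Either way,
\[
 n^2\omega(\mu,\Lambda^c\rho)^2\gtrsim\frac bJ\,I(r,b/100)\gtrsim b\,\cE\,I(r,b).
\]
This proves \eqref{eq:F}.

\medskip\noindent\emph{Step 5: conclusion.}
Suppose that $\mathcal G$ and (T1)--(T3) hold for a pair $(z,g)$. Step 2, (T2) and
\eqref{eq:mass} give $m^0\lesssim n(M(\mu)+\psi(\sqrt\kappa))$ for both choices of
$\mu$. Combining (T1), \eqref{eq:swap}, \eqref{eq:F} and
Proposition~\ref{prop:basic}(c) then gives \eqref{eq:main} for this pair.

For every $S$ on which \eqref{eq:main} fails, fix a violating pair. By Step 3, the
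ghost sample satisfies (T1)--(T3) for that pair with conditional probability at
least $1/2$, and then $\mathcal G$ must fail. Thus the probability that
\eqref{eq:main} fails is at most $2\mathbb P(\mathcal G^c)\le\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\eta=\psi(\sqrt\kappa)^{1/2}/(2n)$. Choose a plan $(U,V)$ with $U\sim\mu$ and
$\E\norm{V-U}^2\le\kappa/(2n)$, and a head with $\norm g\le B$, such that
\[
 \E[g(V)-g(U)]\ge B\bigl(\omega(\mu,\rho/\sqrt2)-\eta\bigr).
\]
Let $X=(U,V,\zeta)$, where the tag $\zeta$ is independent and uniform on $[0,1]$.
Set $Y=g(V)$ and $z^0(X)=U$. Let $\mathcal B$ consist of the maps
$h(X)=\sqrt\kappa\,(\mathbf 1\{\zeta=t_j\})_{j\le n}$ with distinct
$t_1,\dots,t_n$. On any $N$ inputs,
\[
 \E\sup_{u\in\cU}\sum_i\eps_iu(x_i)
 \le\sqrt\kappa\,\E\Bigl[\sum_t\Bigl(\sum_{i:\zeta_i=t}\eps_i\Bigr)^2\Bigr]^{1/2}
 \le\sqrt{\kappa N},
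\]
so the family has capacity $\kappa$.

With probability at least $1/2$ we have $\sum_i\norm{V_i-U_i}^2\le\kappa$. On this
event choose $t_j=\zeta_j$, and let $W$ have columns $(V_j-U_j)/\sqrt\kappa$.
Otherwise choose $W=0$. A fresh input has $\widehat z(X)=U$ almost surely. On the
event, $\widehat z(X_i)=V_i$, so the training risk is zero. The population risk is
$\E\min\{1,L_\ell|g(V)-g(U)|\}$.

Let $\xi=\norm{V-U}$. The minimum is inactive when $\xi\le\sqrt\kappa$. Since
$\psi(t)/t^2$ is nonincreasing, on $\{\xi>\sqrt\kappa\}$ we have
$|g(V)-g(U)|\le B\psi(\sqrt\kappa)^{1/2}\xi^2/\kappa$. The right side has
expectation at most $B\eta$. This proves the bound with $\mu_{\widehat z}=\mu$.
Exchanging the roles of $U$ and $V$ gives the second alternative.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

(a) Let $\operatorname{pen}(z)$ be the right side of \eqref{eq:main} at
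$\widehat\mu_z$. On the event of Theorem~\ref{thm:main}(b),
$R(\widehat f)\le R(g^*\circ z^*)+2\operatorname{pen}(z^*)+1/n$. The argument for
(T3), with one center and a union bound, shows that with probability at least
$1-\delta$ every ball $\Omega$ centered at a training feature satisfies
$\widehat\mu_{z^*}(\Omega)\lesssim\mu_{z^*}(\Omega)+\Lambda/n$. Any ball that
contains a training feature lies in such a ball of twice the radius. Hence
$\widehat\mu_{z^*}(\ball(u,t))\lesssim2^\alpha Qt^\alpha+\Lambda/n$ for all $u,t$.

If $\Lambda^c\rho>1$, the claim is trivial because the loss is bounded. Otherwise
apply Proposition~\ref{prop:spread}(a) at radius $\Lambda^c\rho$. Since
$M(\widehat\mu_{z^*})\le4$ and $n^{-1/2}\le\rho\le\rho^\gamma$, the bound follows.

(b) Let $\mu$ be a probability measure on the unit ball of some $\R^m$ such that
$\mu(\ball(u,t))\le Qt^\alpha$ for all $u,t$, and
$\mu(\ball(u,t))\ge c_\alpha t^\alpha$ for $u\in\operatorname{supp}\mu$ and
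$t\le1$. A product of self-similar Cantor measures will do, or a point mass if
$\alpha=0$. Then $\norm\mu_s^2\ge c_\alpha e^{-1/2}\min\{1,s^\alpha\}$.

Let $X=(U,\zeta)$, where $U\sim\mu$ and $\zeta$ is independent and uniform on
$[4n]$. Take $z^0(X)=U\in\R^{m+1}$ and the single backbone
$h(X)=\sqrt\kappa\,e_\zeta$. As above, the capacity is $\kappa$. For
$\theta\in\{0,1\}^{4n}$, the matrix $W=e_{m+1}\theta^\top/(2\sqrt n)$ has
$\norm W_F\le1$. It gives the $(\alpha,Q)$-spread representation
\[
 z_\theta(X)=U+\xi\theta_\zeta e_{m+1},\qquad\xi=\rho/2.
\]
By the computation in Appendix~\ref{app:basic}, some unit-norm head $g$ has
$\Delta:=\E[g(U+\xi e_{m+1})-g(U)]\ge0$ with
\[
 \Delta^2=\int\bigl(1-e^{-\xi^2/(2s^2)}\bigr)\norm\mu_s^2\,\tau(\dd s)
 \ge c_{\alpha,H}\max\{\rho^{2H+\alpha},\rho^2\}.
\]
The last step keeps only $s\in[\xi,2\xi]$ or only $s\in[1,2]$.

Let $Y=g(z_\theta(X))$, with $\theta$ uniformly random. A fresh tag is absent from
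the sample with probability at least $3/4$, and its bit $\theta_\zeta$ is then
conditionally uniform. The loss is a metric, and the two possible labels differ by
at most $\xi^H\le1$. Every prediction thus has conditional expected loss at least
$\frac12|g(U+\xi e_{m+1})-g(U)|$. The expected risk, averaged over $\theta$, is at
least $3\Delta/8$, so some $\theta$ attains this value.\qed

\subsection{Proof of Corollary~\ref{cor:relu}}\label{app:relu}

The probes are scalar ReLU networks with $L+1$ weight matrices. By positive
homogeneity we may bound each layer separately. Theorem 1 of \citet{GRS} then
bounds their Rademacher complexity on any $N$ points of the unit ball by
$(\sqrt{2(L+1)\log2}+1)\Pi/\sqrt N$. Hence $\kappa=8L\Pi^2$ is a valid capacity.
Apply Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:coulomb}, using that
$\cV_\rho$ decreases in $\rho$.

For the last claim, the projection of $z(X)$ onto the two leading eigenvectors has
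density at most $D'=D/\sqrt{\lambda_1\lambda_2}$. Therefore
$\mu_z(\ball(u,t))\le\pi D't^2$, and
\[
 \cV_\rho(\mu_z)\le\int_0^\infty\min\{1,\pi D't^2\}\,t^{-2}\,\dd t=2\sqrt{\pi D'} .
\]
This is the stated bound.\qed

\end{document}
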